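# A Substitute for the Uniform Prior: Finite-Sample Bounds for Data Compression, Ball Volumes, and Systoles of Tori

Claude

*Autonomous unpublished manuscript*

***Abstract*—In location families the uniform prior turns asymptotic redundancy calculations into exact ones. We construct a substitute that needs no group. On a Riemannian $d$-cube whose opposite faces are more than $2L$ apart, there is one prior under which every regular experiment leaves posterior entropy at least $\frac d2\log[2\pi ed/(J+60d/L^2)]$, where $J$ is the mean trace of its Fisher information. No curvature condition is imposed. For this prior, the classical formulas for Bayes redundancy and for idealized two-stage description length become upper bounds at every sample size, with explicit boundary terms. The inequality also has geometric consequences. The universal cover of any Riemannian $d$-torus has, at every scale, a point where the Gaussian-weighted volume is at least Euclidean. This is the Gaussian-weighted form of Gromov's generalized Geroch conjecture. For $d\ge2$ we obtain the unweighted form up to a factor of 40 in the radius, and the systolic inequality $\mathrm{sys}\le40\sqrt d\,\mathrm{vol}^{1/d}$ for tori. The order $\sqrt d$ is optimal.**

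***Index Terms*—Fisher information, minimum description length (MDL), rate distortion, redundancy, scalar curvature, Stam's inequality, systolic inequality, universal coding.**

## I. Introduction

Let $Y$ be data with density $p(y|\theta)$, where $\theta$ lies in a compact subset $\Theta$ of a $d$-dimensional Riemannian manifold $M$. Write $\rho$ for distance and $v$ for volume. The entropy of a prior $w$ is

$$h(w)=-\int\log\frac{dw}{dv}\,dw,$$

with $h(w)=-\infty$ if $w$ has no density. Logarithms are natural. The mutual information $I(\theta;Y)$ is the average redundancy of the Bayes code, and $h(\theta|Y)=h(w)-I(\theta;Y)$ is the entropy that remains after observation. Let $J$ be the prior mean of the trace of the Fisher information, the trace being taken in the metric of $M$. We seek a single prior for which

$$h(\theta|Y)\ge\frac d2\log\frac{2\pi e\,d}{J+K} \tag{1}$$

holds for all regular experiments, with a constant $K$ that vanishes as $\Theta$ becomes wide.

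The motivation is the work of Liang and Barron [16]. For location, scale, and regression families they showed that a uniform prior, conditioned on enough initial data, is exactly minimax at every sample size. Their argument rests on invariance, and for families with no symmetry the theory is mostly asymptotic. We show that a one-sided form of exactness survives without symmetry: if $\Theta$ spans a cube of half-side $L$, in the sense of Section II, then some prior satisfies (1) with $K=60d/L^2$.

### A. Redundancy

For smooth families, Clarke and Barron [4] found that the Bayes redundancy of $N$ independent observations is

$$\frac d2\log\frac N{2\pi e}+h(w)+o(1), \tag{2}$$

where the metric is the Fisher information and $v$ is Jeffreys' measure.

The closest finite-sample result is Efroimovich's inequality [6], a consequence of Stam's inequality [24]. It is (1) for the Euclidean metric, with $K$ equal to the Fisher information of the prior. It matches (2) when there are coordinates in which the Fisher matrix is constant. In dimension two or more, curvature usually rules out such coordinates. Theorem 1 removes this obstacle for a suitably chosen prior.

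### B. Minimum Description Length

A two-stage code first describes an approximation $Y$ to $\theta$. An idealization of its cost is

$$I(\theta;Y)+\frac N2\,\mathbb E\rho^2(\theta,Y),$$

and Rissanen's parametric complexity [22] is $\frac d2\log\frac N{2\pi}+\log v(\Theta)$. Theorem 2 implies that, under our prior, the least such cost exceeds this complexity by at most $10d/(NL^2)$, for every $N\geq1$. A source can be compressed this well only if there is enough volume near its reproduction points. That observation leads to geometry.

### C. Volumes and Systoles

Let $\omega_d$ be the volume of the Euclidean unit ball. The generalized Geroch conjecture of Gromov [9], as formulated by Guth [11], says that for every Riemannian $d$-torus and every $R>0$, the universal cover contains a ball of radius $R$ with volume at least $\omega_dR^d$.

Its two limiting cases are known. As $R\to0$ it says that tori have no metric of positive scalar curvature, a theorem of Schoen–Yau [23] and Gromov–Lawson [10]. Quantitative versions in all dimensions appear in [25], [2], [1]. As $R\to\infty$ it is the theorem of Burago and Ivanov [3]. At intermediate scales, Guth [13] proved a bound with a nonsharp dimensional constant.

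The conjecture would bound the length of the shortest noncontractible loop by a multiple of $\sqrt d\,\mathrm{vol}^{1/d}$, as Minkowski's theorem does for flat tori. Following Gromov's systolic inequality [8], the best constants known to us grow linearly in $d$ [12], [19], [18].

Theorem 3 proves the conjecture at every scale, with the sharp constant, when the indicator of a ball is replaced by a Gaussian weight. This form still contains both limiting cases. For $d\geq2$, Theorem 4 treats the balls themselves, with $\omega_d(R/40)^d$ in place of $\omega_dR^d$, and Corollary 2 gives the order $\sqrt d$. We do not prove the unweighted conjecture with constant one.

Our method adds Gaussian observations gradually, as in Eldan's stochastic localization [7] and stochastic proofs of entropy inequalities [15]. The comparison of two noise levels is related to the variance drop argument for Pitman estimators in [14]. The tangent function in Lemma 1 is borrowed from band and cube inequalities for scalar curvature [25]. The new step is to choose the observed functions so that their Bayes estimators are nearly unbiased, and then to choose the prior by a fixed-point argument.

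Section II states the inequality, Section III constructs the prior, and Section IV completes the proof. Section V treats compression and Gaussian volume, and Section VI treats balls and systoles. Section VII contains discussion, and the Appendices supply three standard estimates.

## II. The Information Inequality

Throughout, $M$ is smooth, connected, and without boundary.

*Definition 1:* A compact set $\Theta\subset M$ *spans a cube of half-side $L$* if there is a smooth map $\psi:M\to\mathbb R^d$ such that

1. $|\nabla\psi_j|\le1$ on $\Theta$ for each $j$;
2. every continuous $f:\Theta\to\mathbb R^d$ with $\max_j\max_\Theta|f_j-\psi_j|<L$ has a zero.

We call $M$ *large* if it contains such a set for every $L$.

*Definition 2:* An experiment is *regular* if $\theta\mapsto\sqrt{p(\cdot|\theta)}$ is locally Lipschitz into $L^2$ on a neighborhood of $\Theta$. For a prior $w\ll v$ we put

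$$J=4\int\big\|\nabla_\theta\sqrt{p(\cdot|\theta)}\big\|_{L^2}^2\,dw.$$

*Theorem 1:* Suppose $\Theta$ spans a cube of half-side $L$, and let $K=60d/L^2$. There is a prior $w$ on $\Theta$, with finite $h(w)$, such that (1) holds for every regular experiment. Equivalently, for every regular experiment and every $s>0$,

$$h(\theta|Y)\ge\frac d2\log(2\pi s)+d-\frac s2(J+K). \tag{3}$$

The experiment need not be related to the metric. In particular, $Y$ may consist of dependent observations or of observations chosen with feedback.

### A. Examples

*Boxes.* A closed coordinate box whose opposite faces are more than $2L$ apart spans a cube of half-side $L$. Take $\psi_j$ to be the distance from one face, centered, slightly contracted, and smoothed. Then $\psi_j\le-L$ on that face and $\psi_j\ge L$ on the opposite face. Condition 2 follows from the Poincaré–Miranda theorem.

Taking the Fisher metric, for which $N$ observations have $J=Nd$, gives the following.

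*Corollary 1:* Consider a regular family with smooth positive definite Fisher matrix $\mathcal I(\theta)$ on a connected open subset of $\mathbb R^d$. Let $\Theta$ be a closed box in this set whose opposite faces are more than $2L$ apart in Fisher distance. There is a prior density $w$ on $\Theta$ such that, for every $N\ge0$,

$$I(\theta;Y_1,\dots,Y_N)\le\frac d2\log\frac{N+60/L^2}{2\pi e}+\int w\log\frac{\sqrt{\det\mathcal I}}{w}\,d\theta.$$

*Normal location.* On the Euclidean cube $[-L,L]^d$, an observation with covariance $sI$ has $J=d/s$, and $h(\theta|Y)\le\frac d2\log(2\pi es)$ under every prior. Letting $L\to\infty$ shows that $2\pi e$ in (1) cannot be increased. The empty experiment shows that $K$ must be at least $\pi ed/(2L^2)$.

*Covers of tori.* Let $M_0$ be a closed connected oriented Riemannian $d$-manifold with a map of nonzero degree to the $d$-torus. Take the map smooth. After lifting it to a finite cover of the torus, we may assume it is onto on fundamental groups. Let $M$ be the induced $\mathbb Z^d$-cover of $M_0$.

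Then $M$ is large. Indeed, a small multiple $\psi$ of the lifted map $M\to\mathbb R^d$ is proper, has nonzero degree, and satisfies condition 1. Put $\Theta=\psi^{-1}([-L,L]^d)$. Given $f$ as in condition 2, extend $f-\psi$ continuously to $M$ with the same bound. The extended $f$ is properly homotopic to $\psi$, so it has a zero, and that zero must lie in $\Theta$.

## III. Construction of the Prior

By Nash's theorem [20], regard $M$ as isometrically embedded in $\mathbb R^D$. Extend smooth functions from a neighborhood of $\Theta$ to $\mathbb R^D$ by normal projection and a cutoff. These extensions have bounded derivatives, and their gradients on $\Theta$ are the Riemannian gradients.

For large $\beta$ we use the auxiliary observations

$$X=\theta+\beta^{-1/2}G,\qquad dZ_t=\phi_t(\theta)\,dt+dW_t,\quad Z_0=0. \tag{4}$$

Here $G$ is standard normal in $\mathbb R^D$ and $W$ is Brownian motion in $\mathbb R^d$, independent of each other and of $\theta$. The prior has finite support, and the functions $\phi_t$ are deterministic.

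Let $\mathcal F_t$ be generated by $X$ and $(Z_u)_{u\le t}$. Write $\hat\phi_t=\mathbb E[\phi_t(\theta)|\mathcal F_t]$ and

$$m_t(f)=\mathbb E\big|f(\theta)-\mathbb E[f(\theta)|\mathcal F_t]\big|^2,\qquad B_t=\mathbb E\big|\mathbb E[\hat\phi_t|\theta]-\phi_t(\theta)\big|^2.$$

Thus $m_t$ is minimum mean squared error and $B_t$ is mean squared bias. The functional $\sqrt{m_t}$ is a seminorm.

We use two standard filtering identities [5], [17]:

$$I(\theta;\mathcal F_t)=I(\theta;\mathcal F_0)+\frac12\int_0^tm_u(\phi_u)\,du, \tag{5}$$

$$d\,\mathbb E[f|\mathcal F_t]=\mathrm{Cov}(f,\phi_t|\mathcal F_t)\,d\tilde W_t, \tag{6}$$

where $\tilde W$ is the innovation Brownian motion. They remain valid with other initial data in place of $X$.

The first lemma shows that a well-estimated function can be changed by a uniformly small amount so that its Bayes estimator has very little bias.

*Lemma 1:* Let $\theta$ take finitely many values, each with positive probability. Let $m$ denote minimum mean squared error given data $\mathcal F$. Suppose a real function $c$ has an estimator $\hat c$ with $\mathbb E[(\hat c-c)^4|\theta]\le\sigma^4$ for all $\theta$, where $\sigma>0$. For $b>0$ and $k=\pi/(2b)$, the functional

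$$m(\phi)-\sigma^2\,\mathbb E\log\cos k(\phi-c)$$

has a unique minimizer among functions with $|\phi-c|<b$. It satisfies $m(\phi)\le m(c)$, and its Bayes estimator $\hat\phi$ satisfies

$$\mathbb E[\hat\phi|\theta]-\phi=\frac{k\sigma^2}{2}\tan k(\phi-c). \tag{7}$$

The mean square of this bias is at most $\pi^2\sigma^4/(16b^2)$.

*Proof:* The functional is strongly convex and diverges at the boundary of its domain. So the minimizer exists, is unique, and satisfies the stationarity equation (7). Comparison with $c$ gives $m(\phi)\le m(c)$.

Put $u=\phi-c$, $\xi=\tan ku$, $S=\sec ku$, and $\epsilon=c-\hat c$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathcal F$. A prime denotes evaluation at $\theta'$, and $\Delta$ denotes the difference of the two evaluations.

Since $\Delta\xi=SS'\sin(k\Delta u)$ and $|k\Delta u|<\pi$, we have $\Delta\xi=g\,\Delta u$ with $0\le g\le kSS'$. Also $\Delta\phi=\Delta u+\Delta\epsilon$, so $-\Delta\phi\,\Delta u\le(\Delta\epsilon)^2/4$. Multiplying (7) by $\xi$ and averaging gives

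$$\frac{k\sigma^2}2\mathbb E\xi^2=-\frac12\mathbb E[\Delta\phi\,\Delta\xi]\le\frac k8\mathbb E[(\epsilon-\epsilon')^2SS']\le\frac k4\mathbb E[\epsilon^2SS'].$$

The last step uses $\mathbb E[\epsilon S\epsilon'S'|\mathcal F]=\mathbb E[\epsilon S|\mathcal F]^2\ge0$. By Cauchy–Schwarz and the conditional moment bound,

$$\mathbb E[\epsilon^2SS']\le\sigma^2\,\mathbb ES^2=\sigma^2(1+\mathbb E\xi^2).$$

Hence $\mathbb E\xi^2\le1$, and (7) gives the claim. ∎

*Proposition 1:* Under the hypothesis of Theorem 1, for all sufficiently large $\beta$ there are a finitely supported prior $w_\beta$ on $\Theta$, a time $t_*>0$, and functions $\phi_t$, continuous in $t$, such that

$$\int_0^{t_*}B_t\,dt\le\frac K\beta, \tag{8}$$

$$t_*\,m_{t_*}(\bar\phi)\ge d(1-\beta^{-2}),\qquad\text{where }\bar\phi=\frac1{t_*}\int_0^{t_*}\phi_t\,dt. \tag{9}$$

*Proof:* Put $\tau_0=0.95\beta$ and $\tau=\tau_0+t$. By Taylor's formula, for large $\beta$ each error $\psi_j(X)-\psi_j(\theta)$ has second moment at most $1/\tau_0$ and fourth moment at most $3/\tau_0^2$, uniformly over $\theta\in\Theta$. Fix such a $\beta$. We will choose a horizon $T>1$, then a finite set $F\subset\Theta$, and then the prior.

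*Step 1: The functions for a given prior.* Let $w$ be strictly positive on $F$. Set

$$c_t=\frac1\tau\Big(\tau_0\psi+\int_0^t\phi_u\,du\Big),\qquad\hat c_t=\frac{\tau_0\psi(X)+Z_t}{\tau}.$$

Given $\theta$, each coordinate of $\hat c_t-c_t$ has second moment at most $1/\tau$. Its fourth moment is at most $(3\tau_0^2+6\tau_0t+3t^2)/\tau^4=3/\tau^2$. Define each coordinate of $\phi_t$ by applying Lemma 1 to the corresponding coordinate of $c_t$, with data $\mathcal F_t$ and

$$\sigma^2=\sqrt3/\tau,\qquad b=b_t=0.32L(\tau_0/\tau)^{1/3}.$$

This prescription is an ordinary differential equation for $c_t$ and the positive semidefinite matrix

$$\Gamma_t(\theta,\theta')=\beta\,\theta\cdot\theta'+\int_0^t\phi_u(\theta)\cdot\phi_u(\theta')\,du.$$

To see that it is well posed, note that given $\theta$ the vector of log likelihoods is Gaussian, with mean $\Gamma_t(\theta,\cdot)-\frac12\operatorname{diag}\Gamma_t$ and covariance $\Gamma_t$. The posterior is a function of this vector with bounded derivatives. By Gaussian interpolation, the coefficients of the quadratic form $m_t$ are locally Lipschitz in $(\Gamma_t,w)$. Strong convexity then makes $\phi_t$ locally Lipschitz in $(\Gamma_t,c_t,w,t)$.

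Since $\dot c_t=(\phi_t-c_t)/\tau$, the coordinates satisfy

$$|c_{t,j}-\psi_j|\le\int_0^\infty\frac{b_u}{\tau_0+u}\,du=0.96L. \tag{10}$$

So $\phi_t$ is bounded, and there is a unique solution on $[0,T]$, continuous in $w$. Lemma 1 gives

$$m_t(\phi_t)\le m_t(c_t)\le d/\tau \tag{11}$$

and

$$\int_0^TB_t\,dt\le d\int_0^\infty\frac{3\pi^2\,dt}{16\tau^2b_t^2}=\frac{9\pi^2d}{16(0.32L)^2\tau_0}\le\frac K\beta.$$

Thus (8) holds for every $w$ and every $t_*\le T$.

*Step 2: A Lipschitz bound.* Fix $\theta,\theta'\in F$, and let $\Delta$ denote differences between them. In each coordinate, (7) says that $u=\phi_t-c_t$ solves

$$u+\tfrac12k\sigma^2\tan ku=\mathbb E[\hat\phi_t|\theta]-c_t(\theta).$$

The left side has derivative at least one in $u$. The estimator $\hat\phi_t$ is bounded, by (10). Pinsker's inequality for the laws of the data under $\theta$ and $\theta'$ therefore yields

$$|\Delta\phi_t|\le2|\Delta c_t|+C\Big(\beta|\theta-\theta'|^2+\int_0^t|\Delta\phi_u|^2du\Big)^{1/2}.$$

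Also $|\Delta c_t|\le|\Delta\psi|+\tau_0^{-1}\int_0^t|\Delta\phi_u|\,du$. Squaring and applying Gronwall's inequality shows that $c_T$ is Lipschitz on $F$. The constant depends on $T$ but not on $F$ or $w$.

*Step 3: The fixed point.* Extend each coordinate of $c_T-\psi$ to $\Theta$, keeping its Lipschitz constant and the bound (10). By Definition 1, the extended $c_T$ takes every value in $Q=[-0.03L,0.03L]^d$.

Choose $F$ to be a sufficiently fine net in $\Theta$. Then, for every $w$, each $x\in Q$ lies within $\frac12T^{-1/2}$ of $c_T(F)$. Define a probability distribution on $F$ by

$$\kappa_w(\theta|x)=\Big(1-\frac1T\Big)\frac{(T^{-1/2}-|c_T(\theta)-x|)_+}{\sum_{\theta'\in F}(T^{-1/2}-|c_T(\theta')-x|)_+}+\frac1{T|F|}.$$

Let $U$ be uniform on $Q$. The map $w\mapsto\mathbb E\,\kappa_w(\cdot|U)$ is continuous, and it preserves the set of priors whose masses are all at least $1/(T|F|)$. By Brouwer's theorem it has a fixed point $w_\beta$.

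*Step 4: The choice of time.* We may generate $\theta\sim w_\beta$ from $U$ through $\kappa_{w_\beta}$. Then $\mathbb E|\hat c_T-U|^2\le C/T$, where constants in this step do not depend on $T$ or $F$. Data processing and the Gaussian maximum entropy bound give

$$I(\theta;\mathcal F_T)\ge I(U;\hat c_T)\ge\frac d2\log T-C.$$

Since $I(\theta;X)\le\frac\beta2(\operatorname{diam}\Theta)^2$, identity (5) gives

$$\int_0^Tm_t(\phi_t)\,dt\ge d\log T-C.$$

By (11), the interval $[0,\log T]$ contributes only $O(\log\log T)$. For large $T$ there must therefore be a time $t_*\in[\log T,T]$ with

$$(\tau_0+t_*)\,m_{t_*}(c_{t_*})\ge d(1-\tfrac12\beta^{-2}).$$

Finally, $t_*\bar\phi=(\tau_0+t_*)c_{t_*}-\tau_0\psi$ and $m_{t_*}(\psi)\le d/\tau_0$. Hence

$$\sqrt{t_*m_{t_*}(\bar\phi)}\ge\sqrt{d(1-\tfrac12\beta^{-2})}-\sqrt{d\tau_0/t_*},$$

which implies (9) when $T$ is large. ∎

## IV. Comparison With an Arbitrary Experiment

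We now use the prior and functions of Proposition 1. Time integrals without limits run over $[0,t_*]$, the symbol $o(1)$ refers to $\beta\to\infty$, and $\|\cdot\|$ is the Frobenius norm. Define $D\times d$ matrices

$$C_t=\sqrt\beta\,\mathrm{Cov}(\theta,\phi_t|\mathcal F_t),\qquad V_t=\mathbb E[C_t|\theta].$$

Differentiation of the posterior shows that $C_t$ is the gradient of $\hat\phi_t$ in the noise $G$. Gaussian integration by parts then gives

$$V_t=\mathbb E[G\hat\phi_t^{\mathsf T}|\theta]. \tag{12}$$

The next lemma says that the columns of the $V_t$, taken over all times, behave on average like an orthonormal frame. They take the place of the translations of a location family.

*Lemma 2:* We have

$$\int\mathbb E\|V_t\|^2dt\ge d-o(1). \tag{13}$$

For each fixed bounded Lipschitz map $q:\mathbb R^D\to\mathbb R^D$,

$$\int\mathbb E|V_t^{\mathsf T}q(\theta)|^2dt\le\mathbb E|q(\theta)|^2+o(1). \tag{14}$$

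*Proof:* Put

$$H_t=\beta m_t(\theta)+\int_0^tm_t(\phi_u)\,du.$$

Estimating $\theta$ by the cut-off normal projection of $X$ shows that $H_0\le d+o(1)$. Convexity of $m_{t_*}$ and (9) give

$$H_{t_*}\ge\beta m_{t_*}(\theta)+d-o(1). \tag{15}$$

Given $\theta$, the estimator $\hat\phi_t$ is a smooth function of finitely many linear functionals of $(G,W)$. The squared norm of its full Gaussian gradient is

$$D_t=\|C_t\|^2+\int_0^t\|\mathrm{Cov}(\phi_u,\phi_t|\mathcal F_t)\|^2du.$$

By (6), the Itô isometry, and Fubini's theorem,

$$\int\mathbb E\|C_t\|^2dt=H_0-\beta m_{t_*}(\theta),\qquad\int\big(\mathbb ED_t-m_t(\phi_t)\big)dt=H_0-H_{t_*}. \tag{16}$$

For a smooth function $f$ of a standard Gaussian vector, the Hermite expansion gives

$$\mathbb E|\nabla f-\mathbb E\nabla f|^2\le2\big(\mathbb E|\nabla f|^2-\operatorname{Var}f\big),$$

because $k\le2(k-1)$ for each degree $k\ge2$. Apply this conditionally on $\theta$ to the coordinates of $\hat\phi_t$. Their total mean conditional variance is $m_t(\phi_t)-B_t$. Using (8) and (16), we obtain

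$$\int\mathbb E\|C_t-V_t\|^2dt\le2(H_0-H_{t_*}+K/\beta).$$

Subtract this from the first identity in (16) and use (15). The result is

$$\int\mathbb E\|V_t\|^2dt\ge2d-H_0-o(1)\ge d-o(1).$$

For (14), write

$$V_t^{\mathsf T}q(\theta)=\mathbb E[C_t^{\mathsf T}q(X)|\theta]+\mathbb E[C_t^{\mathsf T}(q(\theta)-q(X))|\theta].$$

By conditional Cauchy–Schwarz and (16), the integrated mean square of the second term is $O(1/\beta)$. For the first term, $q(X)$ is $\mathcal F_0$-measurable, so (6) gives

$$\int\mathbb E|C_t^{\mathsf T}q(X)|^2dt\le\beta\,\mathbb E\operatorname{Var}(q(X)\cdot\theta|X)\le\mathbb E(q(X)\cdot G)^2=\mathbb E|q(\theta)|^2+o(1).$$

The inequalities of Jensen and Minkowski finish the proof. ∎

*Proof of Theorem 1:* Choose a sequence $\beta\to\infty$ along which $w_\beta$ converges weakly to a prior $w$. No experiment enters this choice.

First let $p(y|\theta)$ be smooth and strictly positive on a finite alphabet. Extend it to a smooth channel on $\mathbb R^D$ that is bounded away from zero, using the cutoff to interpolate with the uniform distribution. Put $q_y=\nabla p(y|\cdot)/\sqrt{p(y|\cdot)}$. Then

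$$\sum_y\mathbb E|q_y(\theta)|^2\to J=\int\sum_y|q_y|^2\,dw.$$

Fix $s>0$, and let $\alpha=1/(\beta s)$, which is less than one for large $\beta$. Degrade the observations (4) by drawing $Y$ from $p(\cdot|X)$ and setting

$$Z'=\sqrt\alpha\,Z+\sqrt{1-\alpha}\,W',$$

where $W'$ is an independent Brownian motion. Let $\mathcal G_t$ be generated by $Y$ and $(Z'_u)_{u\le t}$, and let $m'_t$ be the corresponding minimum mean squared error. Applying (5) to both filtrations gives

$$I(\theta;X)-I(\theta;Y)=I(\theta;\mathcal F_{t_*})-I(\theta;\mathcal G_{t_*})+\frac12\int\big[\alpha m'_t(\phi_t)-m_t(\phi_t)\big]dt. \tag{17}$$

We bound the terminal difference and the integral in turn.

*The terminal difference.* Let $Z''=\sqrt{1-\alpha}\,Z-\sqrt\alpha\,W'$. Its noise is independent of the noise in $Z'$. The variable $S=Z''_{t_*}/\sqrt{t_*}$ equals $\sqrt{(1-\alpha)t_*}\,\bar\phi(\theta)$ plus standard normal noise. That noise is independent of $(\theta,O)$, where

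$$O=\big(X,\ Y,\ Z',\ (Z''_t-tZ''_{t_*}/t_*)_{t\le t_*}\big).$$

The data $O$ contain $\mathcal G_{t_*}$, and $(O,S)$ gives the same posterior as $\mathcal F_{t_*}$. By Lemma 3 of Appendix A and (9),

$$I(\theta;\mathcal F_{t_*})-I(\theta;\mathcal G_{t_*})\ge I(\theta;S|O)\ge-\frac d2\log(\alpha+\beta^{-2})=\frac d2\log(\beta s)-o(1). \tag{18}$$

*The integral.* Fix $t$ and put

$$\eta=\hat\phi_t-\phi_t(\theta),\qquad\eta_0=\mathbb E[\eta|\theta,X],\qquad\zeta=\mathbb E[\eta|\theta,\mathcal G_t].$$

The data $\mathcal G_t$ are a randomized function of $\mathcal F_t$, so $\eta$ is orthogonal to all functions of $\mathcal G_t$. Therefore

$$m_t(\phi_t)=\mathbb E\big[\zeta\cdot(\mathbb E[\phi_t|\mathcal G_t]-\phi_t)\big]\le\frac\alpha2m'_t(\phi_t)+\frac{\mathbb E|\zeta|^2}{2\alpha}.$$

Given $(\theta,X,Y)$, the difference $\eta-\eta_0$ is a centered function of $W$. The noise in $Z'$ has correlation $\sqrt\alpha$ with $W$. By the Hermite expansion, conditioning on that noise multiplies the mean square of a centered function by at most $\alpha$. Forgetting $X$ can only reduce it further. Moreover, $\mathbb E[\eta-\eta_0|\theta,\mathcal G_t]$ is orthogonal to $\mathbb E[\eta_0|\theta,\mathcal G_t]=\mathbb E[\eta_0|\theta,Y]$. Thus

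$$\mathbb E|\zeta|^2\le\mathbb E\big|\mathbb E[\eta_0|\theta,Y]\big|^2+\alpha\big(m_t(\phi_t)-\mathbb E|\eta_0|^2\big).$$

Combining the last two displays gives

$$\alpha m'_t(\phi_t)-m_t(\phi_t)\ge\mathbb E|\eta_0|^2-s\beta\,\mathbb E\big|\mathbb E[\eta_0|\theta,Y]\big|^2. \tag{19}$$

Let $\bar p_y=\mathbb E[p(y|X)|\theta]$ and $R_y=\sqrt{\beta/\bar p_y}\,(p(y|X)-\bar p_y)$. Splitting a second moment into a squared mean and a variance, we have

$$\beta\,\mathbb E\big|\mathbb E[\eta_0|\theta,Y]\big|^2=\beta B_t+\sum_y\mathbb E\big|\mathbb E[\eta_0R_y|\theta]\big|^2.$$

By Taylor's formula, $R_y-q_y(\theta)\cdot G$ tends to zero in mean square, uniformly in $\theta$. By (12), $\mathbb E[\eta_0\,(q_y(\theta)\cdot G)|\theta]=V_t^{\mathsf T}q_y(\theta)$. Bessel's inequality gives $\|V_t\|^2\le\mathbb E[|\eta_0|^2|\theta]$. Consequently the sum over $y$ is at most

$$\sum_y\mathbb E|V_t^{\mathsf T}q_y(\theta)|^2+o(1)\,\mathbb E|\eta_0|^2,$$

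with $o(1)$ uniform in $t$. The right side of (19) is therefore at least

$$(1-o(1))\,\mathbb E\|V_t\|^2-s\beta B_t-s\sum_y\mathbb E|V_t^{\mathsf T}q_y(\theta)|^2.$$

By (8) and Lemma 2, its integral is at least $d-s(K+J)-o(1)$. Together with (17) and (18), this proves

$$I(\theta;X)-I(\theta;Y)\ge\frac d2\log(\beta s)+\frac d2-\frac s2(J+K)-o(1). \tag{20}$$

*Passage to the limit.* The channel $\bar p$ converges uniformly to $p$. Hence $I(\theta;Y)$ converges to the mutual information of $p$ under $w$. Lemma 4 of Appendix B gives

$$\limsup\Big[I(\theta;X)-\frac d2\log\frac\beta{2\pi e}\Big]\le h(w).$$

So (20) yields (3). A one-letter alphabet shows that $h(w)>-\infty$, and $h(w)\le\log v(\Theta)$ always holds. In particular $w\ll v$, and Appendix C extends (3) to all regular experiments. Taking $s=d/(J+K)$ gives (1). ∎

## V. Lossy Compression and Gaussian Volume

The prior in Theorem 1 is the same at all noise levels. We can therefore integrate the inequality across levels, in the manner of the Herbst argument and its transport version [21].

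*Theorem 2:* Let $\Theta$, $K$, and $w$ be as in Theorem 1. For every $s>0$,

$$\inf_Y\Big\{I(\theta;Y)+\frac{\mathbb E\rho^2(\theta,Y)}{2s}\Big\}\le h(w)-\frac d2\log(2\pi s)+\frac{Ks}6, \tag{21}$$

where $\theta\sim w$ and $Y$ ranges over $\Theta$-valued reproductions. Moreover,

$$\int\log\Big[\int_\Theta e^{-\rho^2(x,y)/(2s)}\,dv(y)\Big]dw(x)\ge\frac d2\log(2\pi s)-\frac{Ks}6. \tag{22}$$

*Proof:* For large $\Lambda$, take a $\Lambda^{-1/2}$-net in $\Theta$ with at most $C\Lambda^{d/2}$ points. Let $\nu$ be the law of a net point nearest to $\theta$, and discard net points of zero mass. Define

$$\Phi(\lambda)=\min\Big\{I(\theta;Y)+\frac\lambda2\mathbb E\rho^2(\theta,Y):\ \theta\sim w,\ Y\sim\nu\Big\}.$$

The minimum is attained by a channel of the form

$$p(y|\theta)=\frac{\exp(a_y-\lambda\rho^2(\theta,y)/2)}{\sum_z\exp(a_z-\lambda\rho^2(\theta,z)/2)}. \tag{23}$$

To see this, choose $a$ to minimize $\int\log\sum_ze^{a_z-\lambda\rho^2(\theta,z)/2}\,dw-\sum_z\nu_za_z$. This function is coercive modulo constants, and stationarity says that (23) has output law $\nu$. Any other coupling of $w$ and $\nu$ exceeds the cost of (23) by its conditional relative entropy from (23).

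The function $\Phi$ is concave. Wherever it is differentiable, the channel (23) has $\mathbb E\rho^2=2\Phi'$ and $I(\theta;Y)=\Phi-\lambda\Phi'$. This channel is regular. Its score is $-\lambda\rho\nabla\rho$ centered at its conditional mean, and $|\nabla\rho|\le1$ almost everywhere. Hence

$$J\le\lambda^2\,\mathbb E\rho^2=2\lambda^2\Phi'.$$

Put $f(\lambda)=h(w)-\Phi(\lambda)-\frac d2\log(2\pi/\lambda)$. Inequality (3) with $s=1/\lambda$ gives $f-2\lambda f'\ge-K/(2\lambda)$. That is,

$$(\lambda^{-1/2}f)'\le\frac K4\lambda^{-5/2}$$

almost everywhere. The nearest-point coupling gives $\Phi(\Lambda)\le\log(C\Lambda^{d/2})+\frac12$, so $f(\Lambda)\ge-C'$ with $C'$ independent of $\Lambda$. Integrating from $\lambda$ to $\Lambda$, we obtain

$$f(\lambda)\ge-\frac K{6\lambda}-C'\sqrt{\lambda/\Lambda}.$$

Letting $\Lambda\to\infty$ proves (21).

Gibbs' inequality, applied to each posterior, gives

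$$h(w)-\Phi(\lambda)=h(\theta|Y)-\frac\lambda2\mathbb E\rho^2\le\sum_y\nu_y\log\int_\Theta e^{-\lambda\rho^2(y,\theta)/2}\,dv(\theta).$$

The logarithm is continuous in $y$, and $\nu\to w$ weakly as $\Lambda\to\infty$. This proves (22). ∎

Write $A_s(x)=\int_Me^{-\rho^2(x,y)/(2s)}\,dv(y)$ for the Gaussian-weighted volume at $x$.

*Theorem 3:* If $M$ is large, then for all $s,\lambda>0$,

$$\sup_xA_s(x)\ge(2\pi s)^{d/2},\qquad\sup_x\int_Me^{-\lambda\rho(x,y)}\,dv(y)\ge\frac{d!\,\omega_d}{\lambda^d}. \tag{24}$$

Both are equalities in Euclidean space. If $M$ is the cover of a closed manifold $M_0$ as in Section II-A, there is a probability measure $\mu$ on $M_0$ such that

$$\int\log A_s\,d\mu\ge\frac d2\log(2\pi s)\qquad\text{for all }s>0. \tag{25}$$

*Proof:* By (22) and Jensen's inequality,

$$\int A_s\,dw\ge(2\pi s)^{d/2}e^{-Ks/6}\qquad\text{for all }s>0.$$

Letting $L\to\infty$ gives the first bound in (24). The function $e^{-\lambda r}$ is a mixture over $s$ of the functions $e^{-r^2/(2s)}$. Integrate the last display against the mixing measure and let $K\downarrow0$. By monotone convergence the lower bound tends to $\int_{\mathbb R^d}e^{-\lambda|x|}dx=d!\,\omega_d\lambda^{-d}$.

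In the covering case, $A_s$ descends to a finite continuous function on $M_0$. Project the priors to $M_0$ and take a weak subsequential limit as $L\to\infty$. Then (22) gives (25). ∎

*Remark:* Expansion in normal coordinates gives

$$A_s(x)=(2\pi s)^{d/2}\Big(1-\frac s6\,\mathrm{Scal}(x)+o(s)\Big)$$

uniformly on $M_0$. Thus (25) implies $\int\mathrm{Scal}\,d\mu\le0$, and $M_0$ cannot have positive scalar curvature. This recovers the known obstruction in every dimension, without minimal hypersurfaces or spinors. For a torus, letting $s\to\infty$ in (25) recovers the Burago–Ivanov inequality $\lim_{R\to\infty}v(B(x,R))/R^d\ge\omega_d$.

## VI. Balls and Systoles

A weighted volume can be large merely because of very distant points. To pass to balls, we rescale the metric so that thin regions become expensive to cross. The selection of balls according to their volume is in the spirit of [8], [13].

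*Theorem 4:* Let $M$ be complete and large, with $d\ge2$. For every $R>0$,

$$\sup_xv(B(x,R))\ge\omega_d(R/40)^d.$$

*Proof:* Rescale so that $R=1$, and write the supremum as $a^d$. We may assume $(8a)^d<\omega_d$, since otherwise there is nothing to prove.

*A local scale.* Fix $0<\gamma<1$. Call an open ball $B(z,t)$ *heavy* if $t=\gamma^k/8$ for some integer $k\ge0$ and its volume is at least $(8at)^d$. Every point is the center of a small heavy ball.

Going through the radii in decreasing order, select maximal families of heavy balls that are disjoint from each other and from those already selected. Denote the selected balls by $B(z_i,t_i)$. Every heavy ball meets a selected ball of at least the same radius. Define

$$r(x)=\sup_i\,[\,3t_i-\rho(x,z_i)\,].$$

This function is 1-Lipschitz and at most $3/8$. If $B(x,t)$ is heavy, then $r(x)\ge t$, so $r$ is positive. The supremum is attained, because only finitely many selected balls of radius at least $r(x)/6$ fit in $B(x,1)$.

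No ball centered at $x$ with radius greater than $r(x)$ is heavy. Rounding radii up to the permitted values, and using the bound $a^d$ for radii of at least $1/8$, we get

$$v\big(B(x,\min(t,1))\big)\le(8at/\gamma)^d\qquad\text{for }t\ge r(x). \tag{26}$$

Divide the length element by $r$. Call the new distance $\rho'$; the new volume is $r^{-d}dv$. On a unit-speed path of original length $\ell$ from $x$ to $y$, the value of $r$ at time $u$ is at most $\min(r(x)+u,\ r(y)+\ell-u)$. Integration gives

$$\rho'(x,y)\ge\log\frac{(r(x)+r(y)+\rho(x,y))^2}{4r(x)r(y)}. \tag{27}$$

For a compact set $\Omega\subset M$, put

$$E(x)=\int_\Omega\Big(\frac{e^{-\rho'(x,y)}}{r(y)}\Big)^d\,dv(y),\qquad E^*=\sup_xE(x)<\infty.$$

*Near points.* By (27) and the Lipschitz property, $e^{-\rho'(x,y)}/r(y)\le g(\rho(x,y))$, where

$$g(t)=\frac{4r(x)}{(r(x)+\max(r(x),t))^2}.$$

Integration by parts and (26) show that $B(x,1)$ contributes to $E(x)$ at most

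$$\Big(\frac{8a}\gamma\Big)^d\Big[1+d\int_1^\infty\Big(\frac{4u}{(1+u)^2}\Big)^d\frac{du}u\Big]\le(1+2d)\Big(\frac{8a}\gamma\Big)^d. \tag{28}$$

*Far points.* Suppose $\rho(x,y)\ge1$. Every path from $x$ to $y$ contains a point $x'$ with $\rho(x,x')=\frac12$. Choose $i$ with $r(x')=3t_i-\rho(x',z_i)$. Then $B(z_i,t_i)\subset B(x,1)$.

Following a shortest geodesic of the original metric from $z_i$ to $x'$ gives

$$\rho'(z_i,x')\le\log\frac{3t_i}{r(x')}.$$

On the other hand, (27) and $r(x)\le3/8$ give

$$\rho'(x,x')\ge\log\frac{49}{96\,r(x')}.$$

By the triangle inequality, the new length of the path is at least $\log\frac{49}{288t_i}+\rho'(z_i,y)$. Consequently,

$$e^{-d\rho'(x,y)}\le\sum_i\Big(\frac{288t_i}{49}\Big)^de^{-d\rho'(z_i,y)},$$

where the sum runs over the selected balls contained in $B(x,1)$. These balls are disjoint and heavy, so $\sum_it_i^d\le8^{-d}$. The far points therefore contribute at most $(36/49)^dE^*$ to $E(x)$.

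*Conclusion.* Combining this with (28) yields

$$E^*\le\frac{(1+2d)(8a/\gamma)^d}{1-(36/49)^d}.$$

This bound does not depend on $\Omega$, so it holds for $\Omega=M$.

Approximate $1/r$ from above by a smooth function, within a factor $1+\varepsilon$. The resulting metric dominates the original one, so it is large. Apply the second bound in (24) to it with $\lambda=d$. Letting $\varepsilon\to0$ and $\gamma\to1$, we find

$$(8a)^d\ge\omega_d\,\frac{d!}{d^d}\cdot\frac{1-(36/49)^d}{1+2d}.$$

The coefficient of $\omega_d$ exceeds $1/25$ at $d=2$. When $d$ increases by one, it is multiplied by at least $5/(7e)>1/5$. It is thus at least $5^{-d}$, and $a^d\ge\omega_d40^{-d}$. ∎

*Corollary 2:* Let $M_0$ be a closed connected oriented Riemannian manifold of dimension $d\ge2$ that admits a map of nonzero degree to the $d$-torus. The length of its shortest noncontractible loop satisfies

$$\mathrm{sys}(M_0)\le80\Big(\frac{\mathrm{vol}(M_0)}{\omega_d}\Big)^{1/d}\le40\sqrt d\;\mathrm{vol}(M_0)^{1/d}.$$

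*Proof:* The cover of Section II-A is complete and large. Its open balls of radius $\mathrm{sys}(M_0)/2$ project injectively to $M_0$, so Theorem 4 gives the first inequality. The second follows from $\omega_d\ge(2/\sqrt d)^d$, the volume of a cube inscribed in the unit ball. ∎

By the Minkowski–Hlawka theorem, there are flat tori of unit volume whose systole is at least a universal multiple of $\sqrt d$. So the order in Corollary 2 is optimal.

## VII. Discussion and Conclusion

When the parameter set spans a wide cube, a single prior satisfies the Euclidean information inequality for all regular experiments, up to a small boundary term. This prior comes from a fixed point and a weak limit. We have no formula for it, and we do not claim that its Bayes code is minimax, as the uniform prior's code is in [16].

Three questions remain.

The first is the best constant in $K$. Letting $s\to0$ in (22) gives $\int\mathrm{Scal}\,dw\le60d/L^2$. The sharp cube inequalities [25], [1] suggest that 60 might be replaced by $\pi^2$.

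The second is whether the factor 40 in Theorem 4 can be removed. Inequality (1) is tight for Gaussian noise, which explains why the Gaussian weight comes out exactly. The natural counterpart for balls would be an inequality involving the mean length of the score.

The third concerns topology. Our construction needs a map to a wide cube, so Corollary 2 does not cover all essential manifolds. In particular, it leaves open the order $\sqrt d$ for real projective spaces.

## Appendix A

*Lemma 3:* Let $\theta$ take finitely many values, and let $S=\sqrt\gamma\,f(\theta)+N$, where $N$ is standard normal in $\mathbb R^d$ and independent of $(\theta,O)$. If $m$ is the minimum mean squared error for $f(\theta)$ given $(O,S)$, then

$$I(\theta;S|O)\ge-\frac d2\log\Big(1-\frac{\gamma m}d\Big).$$

*Proof:* Given $O$, the score of the density of $S$ is $-\mathbb E[N|O,S]$. Its conditional mean square $j(O)$ therefore satisfies $\mathbb Ej(O)=d-\gamma m$. Stam's inequality [24] says that a density on $\mathbb R^d$ with mean squared score $j$ has entropy at least $\frac d2\log(2\pi ed/j)$. Subtract the entropy of $N$, average over $O$, and apply Jensen's inequality. ∎

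## Appendix B

The following is the upper half of the Laplace approximation in [4], in a form that allows the prior to vary.

*Lemma 4:* If $\theta\sim w_\beta$ and $w_\beta\to w$ weakly on $\Theta$, then the observation $X$ in (4) satisfies

$$\limsup\Big[I(\theta;X)-\frac d2\log\frac\beta{2\pi e}\Big]\le h(w).$$

*Proof:* Let $g$ be a positive continuous probability density on a fixed compact neighborhood of $\Theta$ in $M$. Mutual information is at most the redundancy of the mixture code based on $g$. Hence

$$I(\theta;X)\le-\mathbb E\log\int e^{\sqrt\beta\,G\cdot(x-\theta)-\beta|x-\theta|^2/2}g(x)\,dv(x).$$

Fix $A>0$. Restrict the integral to the graph over the tangent space

$$x=\theta+u/\sqrt\beta+n(u),\qquad u\in T_\theta M,\quad|u|\le A.$$

Here $n(u)$ is normal to $T_\theta M$, with $|n(u)|=O(A^2/\beta)$ uniformly in $\theta$, and $dv\ge\beta^{-d/2}du$. It follows that

$$\limsup\Big[I(\theta;X)-\frac d2\log\beta\Big]\le-\int\log g\,dw-\mathbb E\log\int_{|u|\le A}e^{N\cdot u-|u|^2/2}du,$$

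where $N$ is standard normal in $\mathbb R^d$. As $A\to\infty$, the last expectation increases to $\frac d2\log(2\pi e)$. The infimum over $g$ of $-\int\log g\,dw$ is $h(w)$, by the variational formula for relative entropy. ∎

## Appendix C

We extend (3) from smooth positive channels on finite alphabets to regular experiments, given that $w\ll v$.

Mutual information is the supremum of its values over finite partitions $\{E_i\}$ of the sample space. For such a partition, the functions

$$u_i(\theta)=\sqrt{P_\theta(E_i)}=\big\|1_{E_i}\sqrt{p(\cdot|\theta)}\big\|_{L^2}$$

are locally Lipschitz, and $\sum_i|\nabla u_i|^2\le\|\nabla\sqrt p\|_{L^2}^2$ almost everywhere. Thus quantization does not increase $J$.

Mollify the $u_i$ near $\Theta$, add a small positive constant to each, and normalize the resulting vector to unit length. The squares of its coordinates form smooth positive channels. Their square roots converge uniformly on $\Theta$ to the $u_i$, and their gradients converge boundedly and almost everywhere. Both $I(\theta;Y)$ and $J$ therefore converge. So (3) holds for each partition, and hence for the original experiment.
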